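# The Cost of Profiling: Efficient Inference Allowing for Direct Effects of Many Weak Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity analyses for the exclusion restriction usually subtract each admissible direct effect from the outcome, apply an instrumental variable test, and report the union of the resulting confidence sets. This paper shows that the union itself loses information when instruments are weak, whichever valid test is used. By a finite-sample bound, every such procedure behaves as if the range of direct effects had been enlarged, by a factor that diverges as the first-stage $F$ statistic approaches one. The loss is avoidable. For a root-mean-square bound on direct effects, the paper constructs a test that is valid in finite samples at every instrument strength and attains the invariant power envelope under strong, many, and many weak instrument asymptotics. Its confidence set can be shorter than every support union by an unbounded factor. For a general ellipsoidal bound, a condition on the eigenvalues of the ellipsoid is necessary and sufficient for a valid test to recover the identified set.

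## 1 Introduction

An instrument is seldom known to be exactly excluded from the outcome equation. Conley, Hansen and Rossi (2012, hereafter CHR) therefore let the researcher specify a support for its direct effect. They subtract each value in the support from the outcome, compute a confidence set, and take the union.

Lee (2026) makes this construction robust to weak instruments by using the Anderson–Rubin (AR) test as the component. The resulting profiled AR (pAR) test is valid in finite samples. It is also conservative, and its confidence sets are wide in a specification with thirty weak instruments. Lee suggests profiling more powerful tests as a next step. This raises two questions. How much of the width is required by the data, and can a better component remove the rest?

This paper first shows that no component can remove it. Let $\tau^2$ be the concentration parameter per instrument, so that the first-stage $F$ statistic is about $1+\tau^2$. Every support union retains candidates as if the support had been multiplied by at least
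$$
\kappa=\{1+(1-\rho^2)/\tau^2\}^{1/2},
$$
where $\rho$ measures endogeneity. The bound holds at every sample size and covers boxes as well as ellipsoids. A union chooses the direct effect after seeing the data, and so can align it with the sampling error in the first stage. An actual direct effect is fixed before that error is drawn.

The paper then determines how much width is required. For Lee's sample-normalized support, it derives the invariant power envelope and constructs a test that attains it. The test is built on the limited information maximum likelihood (LIML) fit and is valid in finite samples with unknown error covariance. Its efficiency requires the concentration parameter to grow faster than $\sqrt r$, where $r$ is the number of instruments. This is the usual requirement for consistent inference under exact exclusion. Avoiding the inflation of a support union requires growth faster than $r$. The efficiency result omits an intermediate range of nearly proportional reduced forms, and an example shows that no test is efficient along all sequences.

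Finally, the paper treats arbitrary ellipsoids. A valid test can recover the identified set if and only if the eigenvalues of the ellipsoid satisfy a Lindeberg-type condition. A single test does so whenever it is possible.

Section 2 sets up the model and bounds the power of support unions. Section 3 constructs the new test. Section 4 gives the efficiency and recovery results, and Section 5 concludes. The algorithm and all proofs are in the appendix.

### 1.1 Related literature

**Inference with weak instruments.** Under exact exclusion, the tests of Anderson and Rubin (1949), Kleibergen (2002) and Moreira (2003) are robust to weak instruments. Andrews, Moreira and Stock (2006) and Moreira, Ridder and Sharifvaghefi (2026) give power bounds. Bekker (1994), Andrews and Stock (2007) and Chioda and Jansson (2009) study distribution theory and optimality with many instruments. The $\sqrt r$ threshold appears in Chao and Swanson (2005) and Mikusheva and Sun (2022). This paper uses the invariance reduction of that literature, the Gaussian first-stage weights of Chamberlain and Imbens (2004), and the rank-one fit studied by Kolesár (2018).

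**Violation of exclusion restriction.** Kolesár et al. (2015) allow many invalid instruments whose direct effects are uncorrelated with the first stage. No such restriction is made here. Wang et al. (2018) bound direct effects in units of the error standard deviation and compare the AR statistic with a noncentral $F$ quantile. One branch of the test below is a normal approximation in the same spirit.

**Closely related literature.** Armstrong and Kolesár (2021) obtain efficiency bounds and near-optimal intervals under bounded misspecification, with strong identification and a fixed number of moments. In that setting a suitably weighted support union matches their one-sided interval asymptotically (their Remark 3.3). This paper shows that unions cease to be efficient with many weak instruments, and finds what replaces them. It borrows their folded normal critical value.

The finite-sample calibration adapts Berger and Boos (1994), as Vestre (2026) does for a different instrumental variable hypothesis. Couplings are used to bound robustness to data-dependent perturbations in the classification literature (Bhagoji, Cullina and Mittal, 2019). Blanchard, Carpentier and Gutzeit (2018) and Kania et al. (2025) give separation rates for convex hypotheses about a single Gaussian mean, where there is no first stage.

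## 2 Membership tests and the cost of profiling

### 2.1 Reduced form and identified set

Let $Z$ be a fixed $n\times r$ matrix of rank $r$. Write $K=Z'Z$ and $m=n-r\ge2$, and fix $\alpha\in(0,1/2)$.

**Assumption 1 (Gaussian reduced form).** $Y=Z\delta+U$ and $X=Z\pi+V$. The rows of $(U,V)$ are independent $N(0,\Sigma)$ vectors. The parameters $\delta,\pi\in\mathbb R^r$ and $\Sigma\succ0$ are unknown.

Assumption 1 is maintained throughout. Exogenous controls can be removed by an orthogonal transformation, as in Lee (2026, Section 2.4). For a support $\Gamma\subseteq\mathbb R^r$, the identified set is
$$
B_I(\Gamma)=\{b\in\mathbb R:\delta-\pi b\in\Gamma\}.
$$

**Definition 1 (Valid test).** A test of a candidate $b$ is *valid* if it rejects with probability at most $\alpha$ at every $(\delta,\pi,\Sigma)$ with $b\in B_I(\Gamma)$.

The statistics
$$
R=K^{-1/2}Z'(Y,X),\qquad \widehat\Sigma=(Y,X)'(I-ZK^{-1}Z')(Y,X)/m
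$$
are sufficient and independent. The matrix $R$ has mean $M=K^{1/2}(\delta,\pi)$ and independent rows with covariance $\Sigma$. Define
$$
Q=R'R,\qquad \Theta=M'M,\qquad v_b=(1,-b)',\qquad \sigma_b^2=v_b'\Sigma v_b .
$$
Let $\sigma_V^2$ be the variance of $V_i$, and let $\rho_b$ be the correlation between $U_i-bV_i$ and $V_i$.

### 2.2 Support unions

**Definition 2 (Support union).** A *component* is a test $\varphi(Y,X)\in\{0,1\}$ that rejects with probability at most $\alpha$ whenever $\delta=\pi b$. It may depend on $b$, $Z$, $\Gamma$ and the true $\Sigma$. Its *support union* rejects $b$ when $\varphi(Y-Z\gamma,X)=1$ for every $\gamma\in\Gamma$.

Rejection events are assumed to be measurable in the data and $b$ jointly. The AR component gives the pAR test. Score and conditional likelihood ratio components are also covered.

A test can be tailored to one direction of $\pi$, so power comparisons must average over directions.

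**Definition 3 (Random first-stage design).** For given $\beta$, $\Sigma$ and $\tau>0$, let $\mathbb P$ be the joint law of $\pi$ and the data when
$$
\delta=\pi\beta,\qquad K^{1/2}\pi=\tau\sigma_V\zeta,\qquad \zeta\sim N(0,I_r).
$$

In this design the instruments are excluded, but the researcher does not know it. The design is used only to evaluate power. Validity always refers to Definition 1.

Choose a matrix $C$ with first column $v_b/\sigma_b$ and $C'\Sigma C=I_2$, and call $(S,T)=RC$ the *standard coordinates*. Under $\mathbb P$, the matrix $(S,T)$ equals $(x\zeta,y\zeta)$ plus independent standard normal noise, where
$$
x=\frac{\tau\sigma_V(\beta-b)}{\sigma_b},\qquad \eta:=x^2+y^2=\frac{\tau^2}{1-\rho_\beta^2}. \tag{1}
$$

### 2.3 A finite-sample bound for every component

**Proposition 1 (Cost of profiling).** Let $\Gamma$ be a Borel set with $t\Gamma\subseteq\Gamma$ for $0\le t\le1$. Define
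$$
\bar\rho=\max\{|\rho_\beta|,|\rho_b|\},\qquad \kappa_b=\left(1+\frac{1-\bar\rho^2}{\tau^2}\right)^{1/2}.
$$

(i) Every support union satisfies
$$
\mathbb P(\text{reject }b)\le\alpha+\mathbb P\{b\notin B_I(\kappa_b\Gamma)\}. \tag{2}
$$

(ii) Suppose instead that a test $\varphi(S,T,\widehat\Sigma)$ is valid conditionally on $T$, meaning that $E\varphi(S,t,\widehat\Sigma)\le\alpha$ for every $t$ whenever $b\in B_I(\Gamma)$. Then (2) holds with $x^2\sqrt{r/8}$ added to its right side.

Thus a union cannot separate candidates in $B_I(\kappa_b\Gamma)$ from members of $B_I(\Gamma)$. With little endogeneity, $\kappa_b$ is about $\{F/(F-1)\}^{1/2}$. This equals $1.12$ at $F=5$, $1.41$ at $F=2$, and $2.24$ at $F=1.25$. Part (ii) shows that the conditioning argument of Moreira (2003) has the same limitation when $x^2\sqrt r$ is small. An efficient test must obtain its validity in another way.

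## 3 The calibrated LIML test

This section and Sections 4.1–4.2 use the sample-normalized support
$$
\Gamma=\{\gamma:\gamma'K\gamma\le ng^2\},\qquad g\ge0,
$$
which bounds the root mean square of $Z\gamma$ by $g$.

### 3.1 The statistic

Let $k=rn/m=r+r^2/m$, and let $\lambda_1\ge\lambda_2\ge0$ be the eigenvalues of $\Sigma^{-1}\Theta$. The first measures the strength of the reduced form. The second is zero when $\delta$ and $\pi$ are proportional. Define $A\ge0$ and $\omega\in[0,1]$ by
$$
A^2=v_b'\Theta v_b/\sigma_b^2=\omega\lambda_1+(1-\omega)\lambda_2,
$$
with $\omega=1$ if $\lambda_1=\lambda_2$. The membership null is $A\le\bar g$, where $\bar g=\sqrt n\,g/\sigma_b$. For $\lambda_1>0$, put
$$
a=\sqrt{\omega\lambda_1},\qquad s^2=1+\left(1-\frac\omega2\right)\frac{k}{\lambda_1}. \tag{3}
$$

For the sample versions, let $\hat\lambda_1>\hat\lambda_2$ be the eigenvalues of $\widehat\Sigma^{-1}Q-rI_2$. Write $\hat\sigma_b^2=v_b'\widehat\Sigma v_b$, $\hat g=\sqrt n\,g/\hat\sigma_b$ and $AR(b)=v_b'Qv_b/\hat\sigma_b^2$. Define $\hat\omega\in[0,1]$ by
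$$
AR(b)-r=\hat\omega\hat\lambda_1+(1-\hat\omega)\hat\lambda_2. \tag{4}
$$
If $\hat\lambda_1\le0$, set $p(b)=1$. Otherwise compute $\hat a$ and $\hat s$ from (3) with $(\hat\omega,\hat\lambda_1)$, and set
$$
p(b)=
\begin{cases}
\Phi\!\left(\dfrac{\hat g-\hat a}{\hat s}\right)+\Phi\!\left(\dfrac{-\hat g-\hat a}{\hat s}\right), & \hat\lambda_2\le\sqrt k\,\log(3+\hat\lambda_1/\sqrt k),\\[3mm]
1-\Phi\!\left(\dfrac{AR(b)-r-\hat g^2}{\sqrt{2k+4\hat g^2}}\right), & \text{otherwise.}
\end{cases} \tag{5}
$$

In the first branch, $\hat\sigma_b\hat a$ equals $|\hat\beta_{\rm LIML}-b|$ times a bias-corrected estimate of $\|Z\pi\|$. It estimates the length of the direct effect needed to reconcile $b$ with the population reduced form. The second branch applies when the data show that $\delta$ is not proportional to $\pi$. The choice of branch does not depend on $b$ or $g$.

### 3.2 Finite-sample validity

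The joint law of $(p(b),\hat\lambda_1)$ depends only on $r$, $m$ and $\theta=(\lambda_1,\lambda_2,\omega,\bar g)$, as shown in the appendix. Let $\mathcal N$ be the set of all $\theta$ with $A\le\bar g$, with $\lambda_2=0$ if $r=1$. For $\theta\in\mathcal N$, define
$$
\epsilon_\theta=\frac{\alpha}{2+\lambda_1/\sqrt k},\qquad
c_\theta=\sup\{u:\Pr\nolimits_\theta(p(b)<u)\le\alpha-\epsilon_\theta\},
$$
and let $u_\theta$ be the $(1-\epsilon_\theta)$ quantile of $\hat\lambda_1$ under $\theta$.

**Definition 4 (Calibrated LIML test).** The cLIML test rejects $b$ when $p(b)<\hat\alpha$, where
$$
\hat\alpha=\min\big[\alpha,\ \inf\{c_\theta:\theta\in\mathcal N,\ u_\theta\ge\hat\lambda_1\}\big].
$$

**Proposition 2 (Finite-sample validity).** The cLIML test is valid for every $n$, $r$, $g$ and $b$.

The cutoff $\hat\alpha$ is a nondecreasing function of $\hat\lambda_1$ determined by $(r,m,\alpha)$. One number therefore serves for all candidates and all radii in a sensitivity analysis.

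## 4 Asymptotic results

**Assumption 2 (Sequences).** $n\to\infty$ and $\limsup r/n<1$.

Assumption 2 is maintained in this section. Unless stated otherwise, $r$, $Z$, the parameters, the support and the candidate may all depend on $n$. In particular, $r$ may be bounded or divergent. Note that $k$ has the same order as $r$.

### 4.1 The power envelope

Let $G\sim N(0,1)$ and $z_{1-u}=\Phi^{-1}(1-u)$. Let $\mathrm{cv}_u(y)$ be the $(1-u)$ quantile of $|G+y|$, and put
$$
\Psi_u(x,y)=\Pr\{|G+x|>\mathrm{cv}_u(y)\}.
$$
Consider a proportional regime and a nonproportional regime:
$$
\text{(P)}\quad\frac{\lambda_2}{\sqrt r}\to0,
\qquad\qquad
\text{(N)}\quad\frac{\lambda_2}{\sqrt r\,\log(3+\lambda_1/\sqrt r)}\to\infty .
$$

**Lemma 1 (Limits of the statistic).** Suppose that $\lambda_1/\sqrt r\to\infty$, and fix $u\in(0,1/2)$.

(i) If $\lambda_2=O(\sqrt r)$, then $\Pr\{p(b)<u\}=\Psi_u(a/s,\bar g/s)+o(1)$.

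(ii) Under (N), $\Pr\{p(b)<u\}=\Phi\{(A^2-\bar g^2)/\sqrt{2k+4A^2}-z_{1-u}\}+o(1)$.

(iii) If $A\le\bar g$, then $\limsup\Pr\{p(b)<u\}\le u$, with no condition on $\lambda_2$.

Call a test *invariant* if it is unchanged by $(R,\widehat\Sigma)\mapsto(ORC,C'\widehat\Sigma C)$ for every orthogonal $O$ and every nonsingular $C$ with $Cv_b=v_b$. These maps rotate the instruments, rescale $X$, and add multiples of $Y-Xb$ to $X$, while holding $Y-Xb$ fixed. They preserve the membership null. The pAR and cLIML tests are invariant.

**Proposition 3 (Efficiency).** Suppose that $\lambda_1/\sqrt r\to\infty$ and that (P) or (N) holds. Define
$$
\Pi_n=
\begin{cases}
\Psi_\alpha(a/s,\ \bar g/s)&\text{under (P)},\\[1mm]
\Phi\!\left(\dfrac{A^2-\bar g^2}{\sqrt{2k+4A^2}}-z_{1-\alpha}\right)&\text{under (N)}.
\end{cases}
$$

(i) $\hat\alpha\to_p\alpha$, and the cLIML test rejects with probability $\Pi_n+o(1)$.

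(ii) Every sequence of valid invariant tests rejects with probability at most $\max\{\alpha,\Pi_n\}+o(1)$.

(iii) If (N) holds or $\bar g/s\to\infty$, invariance is not needed. The bound in (ii) then holds for every sequence of valid tests, with power averaged over the means $OM$ for a uniformly distributed orthogonal $O$.

The cLIML test therefore attains the envelope wherever the envelope exceeds the level. The competing tests may be designed for the particular alternative, and the radius may shrink or grow at any rate.

Regime (P) includes excluded instruments and direct effects proportional to the first stage. If $\Sigma$ and $\Theta/n\ne0$ are held fixed, one of the two regimes always holds, whether $r$ is fixed or proportional to $n$. With fixed $r$ one has $s\to1$, and the first branch agrees with the folded normal procedure of Armstrong and Kolesár (2021). With many weak instruments, $s$ diverges, but the threshold remains $a=\bar g$. Weakness raises the standard error without enlarging the support.

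Some restriction on $\lambda_2$ is unavoidable.

**Proposition 4 (No test is efficient along all sequences).** Let $r=2$, and hold $\Sigma$, $b$ and $\bar g>0$ fixed. In standard coordinates, let $ES=(x_1,x_2)'$ and $ET=(c_n,0)'$ with $c_n\to\infty$. Suppose that valid invariant tests attain the bound of Proposition 3 at $(x_1,x_2)=(a,0)$ for one $a>\bar g$. Then their power at every $(x_1,x_2)$ converges to $\Psi_\alpha(|x_1|,\bar g)$.

Here $\lambda_2\to x_2^2$, so a point with $x_2\neq0$ lies between the two regimes. The limiting power is below $\alpha$ when $|x_1|<\bar g$, while that of the pAR test is close to one when $|x_2|$ is large. Efficiency under (P) thus rules out efficiency at these points.

### 4.2 Length of the inverted set

Let $\mathcal C$ be the set of candidates accepted by the cLIML test, and let $|\cdot|$ denote Lebesgue measure.

**Corollary 1 (Unbounded gain over support unions).** Consider the design of Definition 3 with $\beta$ and $\Sigma$ fixed and $\tau\to\tau_0\in[0,\infty)$. Put $h_n=\sqrt n\,g/(\tau\sigma_V\sqrt r)$, and suppose that $h_n\to0$ and $h_n\tau^2\sqrt r\to\infty$. Let $\mathcal C^U$ be the confidence set of any support union.

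(i) Both $|B_I(\Gamma)|$ and $|\mathcal C|$ equal $2h_n\{1+o_p(1)\}$.

(ii) For every $L<\{1+(1-\rho_\beta^2)/\tau_0^2\}^{1/2}$,
$$
\liminf_n\ \inf_{|b-\beta|\le Lh_n}\mathbb P(b\in\mathcal C^U)\ge1-\alpha .
$$

(iii) If $\tau_0=0$, then $\liminf_n\mathbb P(|\mathcal C^U|>L|\mathcal C|)\ge1-\alpha$ for every finite $L$.

The condition $h_n\tau^2\sqrt r\to\infty$ says that the identified set is wide relative to the sampling error of LIML. For example, $\tau^2=r^{-1/4}$ and $h_n=r^{-1/8}$ satisfy all the conditions as $r\to\infty$. Almost all of the length of a support union then comes from the method.

### 4.3 Recovery of the identified set for general ellipsoids

Now let $\Gamma=\{\gamma:\gamma'W\gamma\le g^2\}$ for an arbitrary $W\succ0$. Define
$$
D=\frac{K^{-1/2}WK^{-1/2}}{\operatorname{tr}(K^{-1}W)},\qquad g_W^2=\frac{g^2}{\operatorname{tr}(K^{-1}W)} .
$$
The eigenvalues $w_1,\dots,w_r$ of $D$ sum to one, and the null is $v_b'M'DMv_b\le g_W^2$.

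**Definition 5 (Sharp tests).** A sequence of tests of $b$ is *sharp* if, for every $\varepsilon>0$,
$$
\mathbb P\{\text{accept }b,\ \ b\notin B_I((1+\varepsilon)\Gamma)\}\to0 .
$$

For $i\ge1$, obtain $D_i$ from $D$ by replacing each $w_j$ with $\min(w_j,d_i)$, where $d_i\in(0,1)$ is chosen so that $\operatorname{tr}D_i=1-2^{-i}$. Put
$$
\widehat H_i=R'D_iR-(\operatorname{tr}D_i)\widehat\Sigma,\qquad \|B\|_{\Sigma}=\|\Sigma^{-1/2}B\Sigma^{-1/2}\|_F .
$$
The *truncation test* accepts $b$ if, for every $i$, there are $2\times2$ matrices $H\succeq0$ and $\Sigma_0\succ0$ with
$$
\begin{gathered}
v_b'Hv_b\le g_W^2,\qquad \|\widehat\Sigma-\Sigma_0\|_{\Sigma_0}^2\le\frac{12}{\alpha m},\\
\|\widehat H_i-H\|_{\Sigma_0}^2\le\frac{12\cdot2^i}{\alpha}\left[d_i\{1+\operatorname{tr}(\Sigma_0^{-1}H)\}+\frac1m\right].
\end{gathered} \tag{6}
$$

**Proposition 5 (Recovery threshold).** The truncation test is valid at every sample size. In the design of Definition 3, let $b\ne\beta$ and define
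$$
\nu=\frac{x^2\eta}{1+\eta}=\frac{\sigma_V^2(\beta-b)^2}{\sigma_b^2}\cdot\frac{\tau^4}{1-\rho_\beta^2+\tau^2}.
$$
The following are equivalent.

(a) For every sequence of radii, there is a sharp sequence of valid tests.

(b) For every $\varepsilon>0$, $\ \sum_jw_j\,1\{w_j>\varepsilon\nu\}\to0$.

(c) For every sequence of radii, the truncation test is sharp.

The tests in (a) can be support unions only if $\kappa_b\to1$.

Fix $b$, $\beta$ and $\Sigma$. If $D$ has a bounded condition number, (b) reduces to $r\nu\to\infty$. This says that the concentration parameter $r\tau^2$ grows faster than $\sqrt r$, whereas a support union needs it to grow faster than $r$. If one direction carries a fixed share of the trace of $D$, then (b) requires $\tau\to\infty$ for every method. The truncation test serves to establish this threshold, and its constants are not optimized.

## 5 Conclusion

Profiling a more powerful component does not make a sensitivity analysis efficient under weak identification. Every support union protects against direct effects that depend on the sampling errors, and this enlarges the effective support by at least $\kappa_b$. Estimating the required direct effect avoids the enlargement. Under sample normalization, it gives a test with finite-sample validity and asymptotically optimal power. For other ellipsoids, it recovers the identified set whenever any valid test can.

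The results assume homoskedastic Gaussian errors and concern coverage of each candidate separately. No optimality is claimed when $\lambda_1=O(\sqrt r)$ or between regimes (P) and (N). The paper does not evaluate $\hat\alpha$ numerically. That evaluation, heteroskedastic errors, and the recovery threshold for box supports are left for further work.

## 6 Appendix

### 6.1 Algorithm

**Algorithm 1 (cLIML confidence set).**

1. Compute $Q$, $\widehat\Sigma$, $\hat\lambda_1$ and $\hat\lambda_2$. If $\hat\lambda_1\le0$, return $\mathbb R$.
2. Compute $\hat\alpha$ from Definition 4. The required quantiles involve only two independent $2\times2$ Wishart matrices, one of them noncentral.
3. Select the branch of (5).
4. For each radius of interest, return $\{b:p(b)\ge\hat\alpha\}$.

### 6.2 Proofs

Limit statements are proved by showing that every subsequence has a further subsequence along which they hold. We may therefore assume that any given nonnegative sequence is either bounded or divergent.

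**Proof of Proposition 1.** (i) Let $R_Y$ and $R_X$ be the columns of $R$. Put $\mu=K^{1/2}\pi$, $\ell=\tau^2/(1+\tau^2)$ and
$$
\varrho_t=\operatorname{Cov}(U_i-tV_i,V_i)/\sigma_V^2=\varrho_0-t,\qquad \sigma_e^2=\operatorname{Var}(U_i\mid V_i).
$$
In the design of Definition 3 with coefficient $t$ in place of $\beta$,
$$
R_Y=\varrho_0R_X-\varrho_t\mu+e,
$$
where $e\sim N(0,\sigma_e^2I)$ is independent of $(\mu,R_X)$. Also $R_X\sim N(0,(1+\tau^2)\sigma_V^2I)$ and $\mu\mid R_X\sim N(\ell R_X,\ell\sigma_V^2I)$. The data for all $t$ can therefore be generated on one probability space by
$$
R_Y(t)=(\varrho_0-\ell\varrho_t)R_X+\psi(\varrho_t)\xi,\qquad \psi(u)=(\sigma_e^2+\ell\sigma_V^2u^2)^{1/2},
$$
where $\xi\sim N(0,I_r)$ is independent of $R_X$. Use the same $R_X$, $\xi$ and regression residuals for every $t$. Then $X$ does not depend on $t$, and
$$
Y(b)=Y(\beta)-Z\gamma^*,\qquad \gamma^*=K^{-1/2}\{R_Y(\beta)-R_Y(b)\}.
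$$
The law of $(Y(b),X)$ is a mixture of laws with $\delta=\pi b$, so the component rejects these data with probability at most $\alpha$. If the union rejects at $(Y(\beta),X)$ and $\gamma^*\in\Gamma$, the component rejects at $(Y(b),X)$. Hence
$$
\mathbb P(\text{reject }b)\le\alpha+\Pr(\gamma^*\notin\Gamma).
$$

The vector $K^{1/2}\gamma^*$ is $N(0,d^2I)$, with
$$
d^2=(\beta-b)^2\sigma_V^2\ell\tau^2+\{\psi(\varrho_\beta)-\psi(\varrho_b)\}^2 .
$$
For $u$ between $\varrho_\beta$ and $\varrho_b$, we have $\sigma_V^2u^2/\sigma_e^2\le\bar\rho^2/(1-\bar\rho^2)$, and so $\psi'(u)^2\le\sigma_V^2\ell^2\bar\rho^2/(1-\bar\rho^2+\ell\bar\rho^2)$. Since $\ell/\tau^2=1-\ell$, the mean value theorem gives
$$
d^2\le(\beta-b)^2\sigma_V^2\tau^2\left\{\ell+\frac{\ell(1-\ell)\bar\rho^2}{1-\bar\rho^2+\ell\bar\rho^2}\right\}=\frac{(\beta-b)^2\sigma_V^2\tau^2}{\kappa_b^2}.
$$
Thus $\gamma^*$ has the law of $c(\beta-b)\pi$ for some $0\le c\le1/\kappa_b$. Because $t\Gamma\subseteq\Gamma$ for $t\in[0,1]$,
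$$
\Pr(\gamma^*\notin\Gamma)\le\mathbb P\{(\beta-b)\pi\notin\kappa_b\Gamma\},
$$
which proves (2).

(ii) Under $\mathbb P$, $S\mid T\sim N(\mu_T,(1+u)I)$, with $\mu_T=xyT/(1+y^2)$ and $u=x^2/(1+y^2)$. The Kullback–Leibler divergence of this law from $N(\mu_T,I)$ is $r\{u-\log(1+u)\}/2\le rx^4/4$. By Pinsker's inequality, the conditional rejection probability is at most $\alpha+x^2\sqrt{r/8}$ whenever $\sigma_bK^{-1/2}\mu_T\in\Gamma$. This last vector has the law of $c(\beta-b)\pi$, where
$$
c^2=\frac{y^2}{1+y^2}\le\frac{\eta}{1+\eta}\le\kappa_b^{-2}.
$$
The argument ends as in (i). ∎

**Normal form.** Replacing $(R,\widehat\Sigma,v_b)$ by $(RC,C'\widehat\Sigma C,C^{-1}v_b)$ for a nonsingular $C$ leaves $p(b)$ and the $\hat\lambda_j$ unchanged. So does dividing $(v_b,g)$ by $\sigma_b$. For the sample-normalized support we may therefore take
$$
\Sigma=I_2,\qquad \Theta=\operatorname{diag}(\lambda_1,\lambda_2),\qquad v_b=v=(\sqrt\omega,\sqrt{1-\omega})'. \tag{7}
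$$
In these coordinates $\hat g=\bar g/\hat\sigma_b$, and any other parameter $(\widetilde\Theta,\widetilde\Sigma)$ satisfies the null if and only if $v'\widetilde\Theta v\le\bar g^2$. By rotation invariance, the law of $Q$ depends on $M$ only through $\Theta$. This proves the first claim of Section 3.2.

**Proof of Proposition 2.** Let $\theta\in\mathcal N$ be the true value. If $\hat\lambda_1\le u_\theta$, then $\hat\alpha\le c_\theta$. The map $u\mapsto\Pr_\theta\{p(b)<u\}$ is left-continuous. The rejection probability is therefore at most
$$
\Pr\nolimits_\theta(\hat\lambda_1>u_\theta)+\Pr\nolimits_\theta\{p(b)<c_\theta\}\le\epsilon_\theta+(\alpha-\epsilon_\theta)=\alpha. \qquad∎
$$

The asymptotic proofs use two auxiliary lemmas.

**Lemma 2 (Normal approximation).** If $r,m\to\infty$, then along any parameter sequence the law of $(Q,\widehat\Sigma)$ is at total variation distance $o(1)$ from the normal law with the same mean and covariance.

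*Proof.* First consider a standardized $\chi_d^2(\lambda)$ variable with $d\to\infty$, and put $\mathcal V=2d+4\lambda$. Its characteristic function converges to $e^{-t^2/2}$ and has modulus
$$
(1+4t^2/\mathcal V)^{-d/4}\exp\{-2\lambda t^2/(\mathcal V+4t^2)\}.
$$
On $4t^2\le\mathcal V$, the modulus is at most $e^{-t^2/4}$. Its integral over $4t^2>\mathcal V$ is $O(\sqrt{\mathcal V}\,2^{-d/4}e^{-\lambda/4})=o(1)$. Fourier inversion and Scheffé's lemma give convergence to $N(0,1)$ in total variation, for any sequence $\lambda$.

The claim is invariant under linear changes of coordinates, so take $\Sigma=I$ and $M=(\sqrt{\lambda_1}e_1,\sqrt{\lambda_2}e_2)$. Let $\xi\sim N(0,1)$ be the second entry of the first column of $R$. Then
$$
\begin{aligned}
Q_{11}\mid\xi&\sim\xi^2+\chi^2_{r-1}(\lambda_1),\\
Q_{12}\mid\xi,Q_{11}&\sim N(\sqrt{\lambda_2}\,\xi,\ Q_{11}),\\
Q_{22}\mid\xi,Q_{11},Q_{12}&\sim Q_{12}^2/Q_{11}+\chi^2_{r-1}(\lambda_2-\lambda_2\xi^2/Q_{11}).
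\end{aligned}
$$
Since $Q_{11}/(r+\lambda_1)\to_p1$, the terms $\xi^2$, $Q_{12}^2/Q_{11}$ and $\lambda_2\xi^2/Q_{11}$ are $O_p(1)$. The three conditional laws are therefore at total variation distance $o_p(1)$ from
$$
N(r+\lambda_1,2r+4\lambda_1),\qquad N(\sqrt{\lambda_2}\,\xi,r+\lambda_1),\qquad N(r+\lambda_2,2r+4\lambda_2).
$$
The distance between the joint laws is at most the sum of the expected conditional distances. Integrating out $\xi$ gives three independent normal variables with the exact means and covariances of the entries of $Q$. The same argument with zero noncentrality applies to the independent matrix $m\widehat\Sigma$. ∎

**Lemma 3 (Reduction to a normal shift).** Let Assumption 2 hold with $r\to\infty$. Let $\Theta\succeq0$, and let $B$ be symmetric with $2k\operatorname{tr}B^2+4\operatorname{tr}(B\Theta B)=1$. For any tests $\varphi_n(Q,\widehat\Sigma)$, there are functions $\psi_n:\mathbb R\to[0,1]$ with the following property. For bounded $h$, at any parameters of the form
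$$
\Theta_h=\Theta+2h(kB+\Theta B+B\Theta)+o(\sqrt r),\qquad \Sigma_h=I-2h(r/m)B+o(n^{-1/2}), \tag{8}
$$
the power of $\varphi_n$ is $E\psi_n(G+h)+o(1)$.

*Proof.* At a parameter $(\Theta,\Sigma)$ and for symmetric $C$,
$$
\operatorname{Var}\operatorname{tr}(CQ)=2\operatorname{tr}\{C\Sigma C(r\Sigma+2\Theta)\},\qquad
\operatorname{Var}\operatorname{tr}(C\widehat\Sigma)=2\operatorname{tr}(C\Sigma C\Sigma)/m. \tag{9}
$$
Put $\Xi=rI+2\Theta$. The normalization gives $\|B\|=O(r^{-1/2})$ and $\|\Theta^{1/2}B\|\le1/2$. Hence $\Sigma_h\to I$ and $\Xi^{-1/2}(r\Sigma_h+2\Theta_h)\Xi^{-1/2}\to I$. By (9), the covariance matrix of $(Q,\widehat\Sigma)$ under (8) lies between $1-o(1)$ and $1+o(1)$ times its value at $(\Theta,I)$.

Relative to $(\Theta,I)$, the means of $Q$ and $\widehat\Sigma$ move by
$$
2h(rB+\Theta B+B\Theta)+o(\sqrt r)\qquad\text{and}\qquad-2h(r/m)B+o(m^{-1/2}).
$$
By (9), the remainders are negligible relative to the standard deviation in every direction. The leading terms equal $h$ times the covariances of $Q$ and $\widehat\Sigma$ with $\Lambda=\operatorname{tr}\{B(Q-r\widehat\Sigma-\Theta)\}$, which has mean zero and variance one at $(\Theta,I)$.

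By Lemma 2, the law under (8) is thus within $o(1)$ of the normal law with the base covariance and these leading shifts. In that normal family, $\Lambda$ is sufficient and is distributed as $N(h,1)$. Extend $\varphi_n$ by zero outside its domain, and let $\psi_n$ be its conditional expectation given $\Lambda$. ∎

**Proof of Lemma 1.** Work in the normal form (7). Put $\widehat\Theta=Q-r\widehat\Sigma$ and $\Delta=\widehat\Theta-\Theta$. The entries $\Delta_{11},\Delta_{12},\Delta_{22}$ are centered and uncorrelated, with
$$
\operatorname{Var}\Delta_{jj}=2k+4\lambda_j,\qquad \operatorname{Var}\Delta_{12}=k+\lambda_1+\lambda_2,\qquad \operatorname{Var}(v'\Delta v)=2k+4A^2. \tag{10}
$$
After standardization, $(\Delta_{11},\Delta_{12})$ is asymptotically normal, and so is $v'\Delta v$ if $A\to\infty$. For $r\to\infty$ this follows from Lemma 2. For bounded $r$, the terms linear in $R-M$ dominate.

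The $\hat\lambda_j$ are the eigenvalues of $\widehat\Sigma^{-1}\widehat\Theta$, and $\widehat\Sigma\to_pI$. Along any parameter sequence, therefore,
$$
\hat\lambda_1=\lambda_1\{1+o_p(1)\}+O_p(\sqrt{k+\lambda_1}). \tag{11}
$$
Under the hypothesis of the lemma, $\hat\lambda_1/\lambda_1\to_p1$.

(i) We have $\hat\lambda_2\le\widehat\Theta_{22}/\widehat\Sigma_{22}=O_p(\sqrt r)$. The first branch thus applies with probability approaching one. Let $\hat u$ satisfy $\widehat\Theta\hat u=\hat\lambda_1\widehat\Sigma\hat u$ and $\hat u'\widehat\Sigma\hat u=1$. Simultaneous diagonalization and (4) give
$$
\hat\omega=\frac{(v'\widehat\Sigma\hat u)^2}{\hat\sigma_b^2},\qquad \hat\sigma_b\hat a=|v'\hat f|,\qquad \hat f=\frac{\widehat\Theta\hat u}{(\hat u'\widehat\Theta\hat u)^{1/2}} .
$$
Since $\widehat\Theta/\lambda_1\to_pe_1e_1'$, we can take $\hat u$ to be a positive multiple of $(1,o_p(1))'$. Hence $\hat\omega-\omega\to_p0$ and $\hat\sigma_b\hat s/s\to_p1$.

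Let $\varsigma=\sqrt{k+\lambda_1}$. Then $\varsigma=o(\lambda_1)$, and $\varsigma/\sqrt{\lambda_1}$ has the order of $s$. The quantities $\Delta_{11}$, $\Delta_{12}$ and $\widehat\Theta_{22}$ are $O_p(\varsigma)$. Therefore
$$
\hat f=\frac{(\lambda_1+\Delta_{11},\ \Delta_{12})'+o_p(\varsigma)}{\{\lambda_1+\Delta_{11}+o_p(\varsigma)\}^{1/2}}
=\sqrt{\lambda_1}\,e_1+\frac{(\Delta_{11}/2,\ \Delta_{12})'}{\sqrt{\lambda_1}}+o_p(s). \tag{12}
$$
By (10), the random linear term in $v'\hat f$ has variance $s^2+(1-\omega)\lambda_2/\lambda_1=s^2+o(1)$. Thus $v'\hat f=a+sG_n$, where $G_n\Rightarrow N(0,1)$.

The function $\mathrm{cv}_u(y)-y$ extends continuously to $(u,y)\in(0,1/2)\times[0,\infty]$, with value $z_{1-u}$ at $y=\infty$. The event $p(b)<u$ is
$$
\frac{|a+sG_n|-\bar g}{\hat\sigma_b\hat s}>\mathrm{cv}_u(\hat y)-\hat y,\qquad \hat y=\frac{\bar g}{\hat\sigma_b\hat s}.
$$
It can therefore be written as $|a/s+G_n|>\mathrm{cv}_u(\bar g/s)+o_p(1)$, which proves (i).

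(ii) Suppose for now only that $\lambda_2/\sqrt r\to\infty$. By (10), $\Theta^{-1/2}\widehat\Theta\Theta^{-1/2}\to_pI$, so $\hat\lambda_j/\lambda_j\to_p1$ for $j=1,2$. Also $A^2\ge\lambda_2\to\infty$. The statistic in the second branch satisfies
$$
\hat t:=\frac{AR(b)-r-\hat g^2}{\sqrt{2k+4\hat g^2}}=\{1+o_p(1)\}\frac{A^2-\bar g^2+\sqrt{2k+4A^2}\,G_n}{\sqrt{2k+4\bar g^2}}, \tag{13}
$$
where again $G_n\Rightarrow N(0,1)$.

Under (N), the second branch applies with probability approaching one. If $(A^2-\bar g^2)/\sqrt{2k+4A^2}$ is bounded, the ratio of the two square roots on the right of (13) tends to one, and (ii) follows. If it tends to $+\infty$, then $\hat t\to_p\infty$. If it tends to $-\infty$, then $\hat t<0$ with probability approaching one. The formula holds in these cases too.

(iii) If $\lambda_2=O(\sqrt r)$, use (i) and $a\le A\le\bar g$. Now let $\lambda_2/\sqrt r\to\infty$, and write $z=z_{1-u}>0$. We show that $p(b)<u$ implies $\hat t\ge z-o_p(1)$ in either branch. This is immediate in the second branch.

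In the first branch, $p(b)<u$ implies $0\le\hat g<\hat a-z\hat s$, so $\hat a^2-\hat g^2\ge2z\hat a\hat s-z^2\hat s^2$. By (3),
$$
2\hat a\hat s=\{4\hat a^2+2k-2k(1-\hat\omega)^2\}^{1/2}\ge\sqrt{4\hat g^2+2k}-(1-\hat\omega)\sqrt{2k}.
$$
Together with (4), this gives
$$
AR(b)-r-\hat g^2\ge z\sqrt{2k+4\hat g^2}+(1-\hat\omega)(\hat\lambda_2-z\sqrt{2k})-z^2\hat s^2 .
$$
The middle term is nonnegative with probability approaching one. Moreover, $\hat s^2\le1+k/\hat\lambda_1=1+o_p(\sqrt k)$ and $\bar g^2\ge\lambda_2\to\infty$, so the last term is negligible relative to the first. This proves the claim. Under $A\le\bar g$, (13) gives $\hat t\le\{1+o_p(1)\}\max(G_n,0)$, and (iii) follows. ∎

**Proof of Proposition 3.** (i) Fix $u\in(0,\alpha)$. We claim that there is a finite $L$ such that, for all large $n$, every $\theta\in\mathcal N$ with $u_\theta\ge L\sqrt r$ has $c_\theta\ge u$.

Otherwise, along a subsequence, there are $\theta_n\in\mathcal N$ with $u_{\theta_n}/\sqrt r\to\infty$ and $c_{\theta_n}<u$. If $\lambda_1(\theta_n)/\sqrt r$ were bounded along a further subsequence, then $\epsilon_{\theta_n}$ would be bounded away from zero, and (11) would bound $u_{\theta_n}/\sqrt r$ from above. Hence $\lambda_1(\theta_n)/\sqrt r\to\infty$ and $\epsilon_{\theta_n}\to0$. Lemma 1(iii) now gives $\Pr_{\theta_n}\{p(b)<u\}\le\alpha-\epsilon_{\theta_n}$ for large $n$. This contradicts $c_{\theta_n}<u$.

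Along the true sequence, $\hat\lambda_1/\sqrt r\to_p\infty$. The claim shows that $u\le\hat\alpha\le\alpha$ with probability approaching one. The expressions in Lemma 1(i)–(ii) are continuous in $u$, uniformly in their other arguments. Letting $u\uparrow\alpha$ proves (i).

(ii)–(iii) By sufficiency, a test may be taken to be a function of $(R,\widehat\Sigma)$. Averaging it over $R\mapsto OR$ gives a valid function of $(Q,\widehat\Sigma)$ whose power is the averaged power. It suffices to bound the power of such functions. Work in the normal form (7). Steps 1–3 assume $r\to\infty$.

*Step 1: regime (N).* Put $\varsigma=\sqrt{2k+4A^2}$ and $h=-(A^2-\bar g^2)/\varsigma$. If $h\ge0$, the null holds. If $h\to-\infty$, then $\Pi_n\to1$. So let $h$ be negative and bounded. Use (8) with $B=vv'/\varsigma$ and no remainders. With $\varepsilon=2h/\varsigma\to0$,
$$
\Theta_h=(I+\varepsilon vv')\Theta(I+\varepsilon vv')+(\varepsilon k-\varepsilon^2A^2)vv' .
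$$
The first term is at least $\{1-o(1)\}\lambda_2I$ and the second is $O(\sqrt r)$. Thus $\Theta_h\succ0$ for large $n$. Also $v'\Theta_hv=A^2+h\varsigma=\bar g^2$, so $(\Theta_h,\Sigma_h)$ is a null parameter. Lemma 3 gives $E\psi_n(G+h)\le\alpha+o(1)$. By the Neyman–Pearson lemma, the true power $E\psi_n(G)+o(1)$ is at most $\Phi(|h|-z_{1-\alpha})+o(1)=\Pi_n+o(1)$.

*Step 2: regime (P) with $\bar g/s\to\infty$.* Apply Lemma 3 with base matrix $\operatorname{diag}(\lambda_1,0)$ and
$$
B=\frac1{2s\sqrt{\lambda_1}}\begin{pmatrix}\sqrt\omega&\sqrt{1-\omega}\\ \sqrt{1-\omega}&0\end{pmatrix}.
$$
The normalization of $B$ follows from (3). Since $\lambda_2=o(\sqrt r)$, the true parameter has the form (8) with $h=0$. Define
$$
f_h=\sqrt{\lambda_1}\,e_1+\frac hs\left(\sqrt\omega\Big(1+\frac k{2\lambda_1}\Big),\ \sqrt{1-\omega}\Big(1+\frac k{\lambda_1}\Big)\right)'.
$$
The part of $f_hf_h'$ that is linear in $h$ is the one required in (8). The quadratic part is $O(s^2)=o(\sqrt r)$. We may therefore take $\Theta_h=f_hf_h'$.

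Since $v'f_h=a+hs$, the choice $h=-(a-\bar g)_+/s$ gives a null parameter. As in Step 1, the power is at most $\Phi\{(a-\bar g)_+/s-z_{1-\alpha}\}+o(1)$, the bound being trivial if $h$ diverges. Because $\bar g/s\to\infty$, this equals $\max\{\alpha,\Pi_n\}+o(1)$.

*Step 3: regime (P) with $\bar g/s$ bounded, for invariant tests.* If $a/s\to\infty$, then $\Pi_n\to1$. So let $a=O(s)$, which implies $\omega\to0$. Write $\sqrt{\lambda_1}e_1=cv_\perp+av$, where $v_\perp$ is a unit vector orthogonal to $v$ and $c>0$. Put $\varsigma=\sqrt{k+c^2}$, so that $\varsigma/(cs)\to1$.

For real $y=O(s)$, let $P_n(y)$ be the power at $\Sigma=I$ and $\Theta=(cv_\perp+yv)(cv_\perp+yv)'$. The true power is $P_n(a)+o(1)$, by Lemma 3 with $h=0$ and the base of Step 2. Invariance under $C=2vv'-I$ gives $P_n(y)=P_n(-y)$. Validity gives $P_n(\bar g)\le\alpha$.

Now apply Lemma 3 with base matrix $c^2v_\perp v_\perp'$ and $B=(vv_\perp'+v_\perp v')/(2\varsigma)$. Put
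$$
h=cy/\varsigma,\qquad \xi=hr/(m\varsigma),\qquad C=I-\xi vv_\perp'.
$$
Then $h$ is bounded and $Cv=v$. The map $C$ sends the parameter defining $P_n(y)$ to
$$
\begin{aligned}
C'C&=I-2h(r/m)B+\xi^2v_\perp v_\perp',\\
C'\Theta C&=c^2v_\perp v_\perp'+h\varsigma(vv_\perp'+v_\perp v')+O(|c\xi y|+y^2).
\end{aligned}
$$
Here $\xi^2=O(1/n)$, $c\xi y=h^2r/m=O(1)$ and $y^2=o(\sqrt r)$. This parameter has the form (8), so invariance gives
$$
P_n(y)=E\psi_n(G+cy/\varsigma)+o(1).
$$
If $a\le\bar g$, then $P_n(a)\le\alpha$. Otherwise, compare the equal mixture of $N(\pm ca/\varsigma,1)$ with the equal mixture of $N(\pm c\bar g/\varsigma,1)$. Their likelihood ratio increases in the absolute value of the observation. The Neyman–Pearson lemma gives
$$
P_n(a)\le\Psi_\alpha(ca/\varsigma,\ c\bar g/\varsigma)+o(1)=\Pi_n+o(1).
$$

*Step 4: bounded $r$.* Now $k$ is bounded and $s\to1$. Under (N), the family $M+h(Mv/A)v'$ with $\Sigma=I$ is an exact $N(h,1)$ shift, and $h=-(A-\bar g)_+$ is a null point. The power is at most $\Phi\{(A-\bar g)_+-z_{1-\alpha}\}$. Since $A\to\infty$, this is $\max\{\alpha,\Pi_n\}+o(1)$.

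Under (P), $\lambda_2\to0$. Write $\sqrt{\lambda_1}e_1=cv_\perp+av$ with $c\ge0$. Then $M$ is within $o(1)$ of $q(cv_\perp+av)'$ for a unit vector $q$. The family $q(cv_\perp+yv)'$ is an exact $N(y,1)$ shift in which $|y|\le\bar g$ is null. An invariant test has power even in $y$. The Neyman–Pearson arguments of Steps 2 and 3 apply directly. ∎

**Proof of Proposition 4.** Let $\psi_n(S)$ be the conditional rejection probability given $S$. It does not depend on $(x_1,x_2)$, because $S$ is independent of $(T,\widehat\Sigma)$. Let $\psi$ be any weak-$*$ subsequential limit of $\psi_n$. Along that subsequence, the power at each $(x_1,x_2)$ converges to the power of $\psi$.

The test $\psi$ has level $\alpha$ at $(\pm\bar g,0)$. By invariance and the hypothesis, it has power $\Psi_\alpha(a,\bar g)$ at $(\pm a,0)$. It is therefore most powerful between the two equal mixtures, whose likelihood ratio is strictly increasing in $|S_1|$. The uniqueness part of the Neyman–Pearson lemma gives $\psi=1\{|S_1|>\mathrm{cv}_\alpha(\bar g)\}$ almost everywhere. ∎

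**Proof of Corollary 1.** The conditions imply $\tau^2\sqrt r\to\infty$ and $r\to\infty$. Let $\mu_0=\|K^{1/2}\pi\|=\tau\sigma_V\sqrt r\{1+o_p(1)\}$. The identified set is the interval $\beta\pm\sqrt n\,g/\mu_0$, whose half-length is $h_n\{1+o_p(1)\}$.

(i) Condition on $\zeta$. Then $\lambda_2=0$ and $\lambda_1$ has order $r\tau^2$. With probability approaching one, the first branch applies and $\hat\alpha\ge\alpha/2$. In the original coordinates, (12) gives $\hat f=\pm\mu_0(\beta,1)'+O_p(1/\tau)$. Uniformly in $b$,
$$
\hat\sigma_b\hat a=\mu_0|b-\beta|+(1+|b-\beta|)O_p(1/\tau),\qquad \hat\sigma_b\hat s=(1+|b-\beta|)O_p(1/\tau).
$$
The test accepts if $\hat a\le\hat g$, and rejects if $\hat a>\hat g+z_{1-\alpha/4}\hat s$. Since $1/(\tau\mu_0)=o_p(h_n)$, the set $\mathcal C$ lies between two intervals of the form $\beta\pm h_n\{1+o_p(1)\}$.

(ii) Uniformly over $|b-\beta|\le Lh_n$, we have $\rho_b\to\rho_\beta$. Thus $\kappa_b$ eventually exceeds a constant larger than $L$, and $\mathbb P\{b\notin B_I(\kappa_b\Gamma)\}\to0$ uniformly. Apply Proposition 1(i).

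(iii) Fix $\varepsilon\in(0,1)$, and apply (ii) to the interval $\beta\pm2Lh_n/\varepsilon$. The expected fraction of this interval outside $\mathcal C^U$ is at most $\alpha+o(1)$. By Markov's inequality, $|\mathcal C^U|\ge4Lh_n$ with probability at least $1-\alpha/(1-\varepsilon)-o(1)$. Use (i) and let $\varepsilon\downarrow0$. ∎

**Proof of Proposition 5.** *Validity.* Let $H_i=M'D_iM$. The matrix $\widehat H_i$ is unbiased for $H_i$. Summing the variances of the standardized entries gives $E\|\widehat\Sigma-\Sigma\|_\Sigma^2=6/m$ and
$$
\begin{aligned}
E\|\widehat H_i-H_i\|_\Sigma^2&=6\{\operatorname{tr}D_i^2+\operatorname{tr}(\Sigma^{-1}M'D_i^2M)+(\operatorname{tr}D_i)^2/m\}\\
&\le6\big[d_i\{1+\operatorname{tr}(\Sigma^{-1}H_i)\}+1/m\big].
\end{aligned} \tag{14}
$$
Under the null, $v_b'H_iv_b\le g_W^2$ because $D_i\preceq D$. By Markov's inequality, $(H_i,\Sigma)$ satisfies (6) for all $i$ except with probability at most $\alpha/2+\sum_i\alpha2^{-i-1}=\alpha$.

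For the rest of the proof, use standard coordinates and rotate the instruments so that $D$ is diagonal. The norms in (6) are unaffected by this change. Put
$$
f=(x,y)',\qquad q=\zeta'D\zeta,\qquad t=g_W^2/(x^2\sigma_b^2).
$$
Then $b\in B_I(c\Gamma)$ if and only if $q\le c^2t$. For nonnegative weights $c_j$ with positive sum, and any $u>0$,
$$
\Pr\Big(\sum_jc_j\zeta_j^2\le u\sum_jc_j\Big)\le\sqrt{eu}. \tag{15}
$$
This follows from the Chernoff bound with parameter $\vartheta=1/(2u\sum_jc_j)$, using $\prod_j(1+2\vartheta c_j)\ge1+2\vartheta\sum_jc_j$.

*(b) implies (c).* Fix $i$. If $d_i>\varepsilon\nu$ along a subsequence, then $\operatorname{tr}D_i\ge\sum_jw_j1\{w_j\le\varepsilon\nu\}\to1$, which is impossible. Hence $d_i=o(\nu)$, and
$$
\varsigma^2:=d_i(1+\eta)=o(x^2\eta).
$$
We have $H_i=q_iff'$, where $q_i=\zeta'D_i\zeta$. Both $q_i$ and, by (15), $1/q_i$ are $O_p(1)$. Since $rd_i\ge\operatorname{tr}D_i\ge1/2$, Assumption 2 gives $1/m=O(d_i)$. Thus (14) gives $\|\widehat H_i-H_i\|_F=O_p(\varsigma)$.

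The following bounds are uniform over all $(H,\Sigma_0)$ that satisfy (6). The second inequality in (6) forces $\Sigma_0\to_pI$. The third then gives
$$
\|H-H_i\|_F^2\le O_p(\varsigma^2)+O_p(d_i)\|H-H_i\|_F .
$$
As $d_i\le\varsigma$, we obtain $\|H-H_i\|_F=O_p(\varsigma)=o_p(|x|\sqrt\eta)$. Let $\bar f=f/\sqrt\eta$. Since $H\succeq0$, the Cauchy–Schwarz inequality gives
$$
x^2t\ge H_{11}\ge\frac{(e_1'H\bar f)^2}{\bar f'H\bar f}=\frac{x^2\eta\{q_i+o_p(1)\}^2}{\eta\{q_i+o_p(1)\}}=x^2q_i\{1+o_p(1)\}.
$$
Outside an event of vanishing probability, acceptance and $q>(1+\varepsilon)^2t$ therefore imply $q-q_i>\varepsilon q_i$. Now $q-q_i$ is nonnegative with mean $2^{-i}$. By Markov's inequality and (15),
$$
\Pr(q-q_i>\varepsilon q_i)\le2^{-i/2}+(2e\,2^{-i/2}/\varepsilon)^{1/2}.
$$
Letting $n\to\infty$ and then $i\to\infty$ proves (c). Clearly (c) implies (a).

*(a) implies (b).* Suppose that, along a subsequence, the set $J=\{j:w_j>\varepsilon\nu\}$ has $\sum_{j\in J}w_j\ge w_*>0$. Then $|J|\le1/(\varepsilon\nu)$. Split $q=q_++q_-$ into its sums over $J$ and $J^c$.

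Let $\mathbb P_0$ be the law obtained from $\mathbb P$ by setting the mean of $S_j$ to zero for $j\in J$. This is a mixture of models satisfying Assumption 1, and the null holds in it whenever $q_-\le t$. For $j\in J$, after integrating out $\zeta_j$, the pair $(S_j,T_j)$ is $N(0,\operatorname{diag}(1,1+y^2))$ under $\mathbb P_0$ and $N(0,I+ff')$ under $\mathbb P$. The Kullback–Leibler divergence of the first law from the second is
$$
\frac12\left\{\frac{x^2y^2-x^2}{1+\eta}+\log\Big(1+\frac{x^2}{1+y^2}\Big)\right\}\le\frac12\cdot\frac{x^2y^2+x^4/(1+y^2)}{1+\eta}\le\frac\nu2 .
$$
Conditionally on $\zeta_{J^c}$, the divergence between the two laws of the data is thus at most $1/(2\varepsilon)$.

For any laws $P_0,P_1$ and any event $E$, data processing gives $P_0(E)\log\{1/P_1(E)\}\le\mathrm{KL}(P_0\|P_1)+\log2$. When $q_-\le t$, a valid test accepts with conditional $\mathbb P_0$-probability at least $1-\alpha$. On that event,
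$$
\mathbb P(\text{accept}\mid\zeta_{J^c})\ge p_*:=\exp\left\{-\frac{1/(2\varepsilon)+\log2}{1-\alpha}\right\}.
$$
By (15), there is a fixed $h\in(0,1)$ with $\Pr(q_+\le2h)\le p_*/2$. Since $\Pr(q_-\le2)\ge1/2$, there is $t\in[h,3]$, depending on $n$, with $\Pr(t-h\le q_-\le t)\ge h/6$. Choose the radius that corresponds to this $t$. As $q_+$ is independent of $\zeta_{J^c}$,
$$
\mathbb P(\text{accept},\ q_+>2h,\ t-h\le q_-\le t)\ge p_*h/12 .
$$
On this event, $q>t+h\ge(1+h/3)t$. No sequence of valid tests is sharp for these radii, so (a) fails.

*Support unions.* Suppose that (a) holds with support unions and that $\kappa_b\ge\kappa_0>1$ along a subsequence. Then $\nu\le\eta\le1/(\kappa_0^2-1)$. Condition (b) now forces $\max_jw_j\to0$, so $q\to_p1$. Choose the radius with $t=1/\kappa_b$. Then
$$
\mathbb P\{b\notin B_I(\kappa_b\Gamma)\}=\Pr(q>\kappa_b)\to0,
$$
and Proposition 1 bounds the rejection probability by $\alpha+o(1)$. For $(1+\varepsilon)^2<\kappa_0$, however, $\mathbb P\{b\notin B_I((1+\varepsilon)\Gamma)\}\to1$. This contradicts sharpness. ∎
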